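# ORDER POLYTOPES MODULO SYMMETRY: ALL EXACT ORDINAL REDUCTIONS FOR GRAPH-TOPOLOGICAL QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A descriptor of edge-weighted graphs is *exact* if every frozen query has the same flip radius in descriptor space as in the $\ell_\infty$ space of weights. TopoNeSy proved that ordered cycle lifetimes are exact. We determine all exact descriptors that are *ordinal*, meaning that their fibers respect increasing changes of the weight scale. Barcodes, Betti curves and dendrograms are ordinal.

Every exact ordinal descriptor is a vector of hitting times of monotone properties, taken modulo a finite group. Any two of the properties are nested or depend on disjoint edges, and no edge insertion triggers two at once. These conditions are also sufficient. The descriptor spaces are precisely the order polytopes modulo poset automorphisms, and one formula gives all minimum-distance lifts. Topological openness already forces this structure.

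On complete graphs with at least 22 vertices, an isomorphism-invariant exact ordinal descriptor is the list of jump times of one monotone counter, a complete isomorphism invariant, or a single parity exception. Consequently, an exact ordinal descriptor that determines just two numbers, the first-cycle time and the connectivity time, distinguishes all non-isomorphic weighted graphs. The same holds if it determines the degree-one Vietoris–Rips barcode.

## 1 INTRODUCTION

A verifier can discard the input only if its features retain the cost of every change. TopoNeSy (Anonymous, 2026) shows that the ordered $H_1$ lifetimes of a graph filtration do so, and that the ordered $H_0$ deaths do too. It also gives a four-edge graph on which the two profiles together underestimate an input distance by the factor $7/6$.

That example leaves several repairs conceivable. One could change the feature metric, append a few coordinates, or accept a bounded loss. To decide among them, we ask *which descriptors admit an exact reduction at all*. We allow any feature space and any metric on it, and assume only compatibility with changes of the weight scale. We prove:

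- a classification of exact ordinal descriptors on every finite edge set, with an explicit lift and the equivalence of openness and exactness;
- a complete list of the isomorphism-invariant ones on large complete graphs, and a test for whether retaining a given invariant forces retaining the whole weighted graph;
- for joint $H_0/H_1$ persistence on any simple graph, a characterization of exactness and an obstruction to repair that also covers non-ordinal extra features.

## 2 EXACT DESCRIPTORS, FRAMES, AND SYMMETRY

Let $E$ be a finite nonempty edge set, $X=[0,1]^E$, and $\|\cdot\|$ the $\ell_\infty$ norm. A *descriptor* is a surjection $F:X\to Z$ onto a set. Write $x\sim y$ for $F(x)=F(y)$. Two descriptors are *equivalent* if they have the same fibers. We abbreviate $S\cup\{e\}$ to $S+e$.

### 2.1 THE CLASSIFICATION

**Definition 1 (Ordinal, open, exact).** *The descriptor $F$ is* ordinal *if $x\sim y$ implies $\phi\circ x\sim\phi\circ y$ for every increasing homeomorphism $\phi$ of $[0,1]$. It is* open *if some metric on $Z$ makes it a continuous open map. It is* exact *if some metric $d$ on $Z$ satisfies*

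$$\min_{y:F(y)=z}\|y-x\|=d(F(x),z)\qquad(x\in X,\ z\in Z).\tag{1}$$

The flip radius of a query is the infimal distance to a point with a different answer. Identity (1) makes the input and feature flip radii equal for every query on $Z$. Conversely, equality for the indicator queries of single points gives (1), with attainment by compactness.

Exact descriptors map balls onto balls, so they are open. Openness asks for much less. For continuous $F$, it follows from any bound $\operatorname{dist}(x,F^{-1}(z))\le\omega(d(F(x),z))$ with $\omega(t)\to0$ as $t\to0$.

A *monotone property* is a nondecreasing map $f:2^E\to\{0,1\}$ with $f(\varnothing)=0$ and $f(E)=1$. Its *hitting time* is
$$\tau_f(x)=\min\{t:f(\{e:x_e\le t\})=1\}.$$
An edge $e$ is *pivotal* at $S$ if $f(S)=0$ and $f(S+e)=1$. The *support* of $f$ is the set of edges that are pivotal somewhere. The value $f(S)$ depends only on the part of $S$ in the support.

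**Definition 2 (Frame).** *A* frame *is a finite family $(f_q)_{q\in Q}$ of monotone properties, with supports $E_q$, such that:*

- **(F1)** *no edge is pivotal for two members at the same set;*
- **(F2)** *any two members are pointwise comparable or have disjoint supports.*

Write $\tau=(\tau_q)_{q\in Q}$ for the hitting times, and order $Q$ by $p\le q$ when $f_q\le f_p$. Then $\tau$ takes values in the order polytope
$$\mathcal O(Q)=\{z\in[0,1]^Q:z_p\le z_q\text{ whenever }p\le q\}.$$
The empty frame gives a constant descriptor.

**Theorem 1 (Classification of exact ordinal descriptors).** *For an ordinal descriptor $F$, the following are equivalent.*

*(a) $F$ is open.*

*(b) $F$ is exact.*

*(c) There are a frame and a group $\Gamma\le\operatorname{Aut}(Q)$ such that $F(x)=F(y)$ if and only if $\tau(y)\in\Gamma\tau(x)$.*

*In that case $Z$ is identified with $\mathcal O(Q)/\Gamma$, and the metric in (1) is $d(\Gamma z,\Gamma z')=\min_{\gamma\in\Gamma}\|z-\gamma z'\|$. The frame can be chosen so that every permutation of $E$ preserving $\sim$ permutes its members.*

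*Outline of the proof.* The main implication is (a)⇒(c). Openness forces every edge order to contain the same number of insertions that the descriptor notices. When two such insertions exchange places, the descriptor either detects the exchange or does not. Tracking this distinction labels the insertions consistently across all edge orders, and the labels form $Q$. An exchange argument shows that the attainable label sets form a distributive lattice. A minimal-pair argument then separates the supports of incomparable labels. Appendix A gives the full proof. The next proposition gives (c)⇒(b).

**Proposition 1 (Lift for a frame).** *Fix a frame, an input $x$, and a total order $\preceq$ on $E$ along which $x$ is nondecreasing. Let $c_q$ be the edge whose insertion in this order makes $f_q$ true. For $z\in\mathcal O(Q)$, put $\delta=\|z-\tau(x)\|$ and*

$$y_e=\max\big(\{0,\,x_e-\delta\}\cup\{z_q:e\in E_q,\ c_q\preceq e\}\big).\tag{2}$$

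*Then $\tau(y)=z$ and $\|y-x\|=\delta$, and no preimage of $z$ is closer to $x$.*

*Proof.* We have $\tau_q(x)=x_{c_q}$. Each $z_q$ occurring in (2) is at most $x_{c_q}+\delta\le x_e+\delta$. Hence $y\in X$ and $\|y-x\|\le\delta$.

Fix $q$ and $e\in E_q$. If $e\succeq c_q$, then $y_e\ge z_q$. If $e\preceq c_q$, then $x_e-\delta\le z_q$. In this second case, any $z_p$ occurring in (2) has $e\in E_p\cap E_q$ and $c_p\preceq c_q$. By (F2), $p$ and $q$ are comparable. By (F1), $q<p$ would give $c_q\prec c_p$. So $p\le q$, and therefore $y_e\le z_q$.

It follows that $f_q$ holds on $\{y\le z_q\}$ and fails on $\{y<z_q\}$. Thus $\tau(y)=z$. Hitting times are 1-Lipschitz, so every preimage is at distance at least $\delta$. □

Minimizing over the orbit $\Gamma z$ proves (1) with the stated metric.

Formula (2) is TopoNeSy's running maximum with a support condition added. Theorem 1 shows that this modification accounts for every exact ordinal descriptor. The list of descriptor spaces cannot be shortened, by the following result (Appendix B.1).

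**Proposition 2 (Every order polytope occurs).** *Every finite poset is the poset of a frame on some finite set $E$.*

### 2.2 INVARIANT DESCRIPTORS

A *counter* is a map $\rho:2^E\to\mathbb Z$ with $\rho(\varnothing)=0$ and $\rho(S+e)-\rho(S)\in\{0,1\}$. Its *profile* lists the hitting times of the properties $[\rho\ge i]$ for $1\le i\le\rho(E)$. Counter profiles correspond exactly to totally ordered frames.

The rank of the cycle matroid is a counter, and its profile is the ordered $H_0$ death vector $D$. The cycle rank is another, and its profile is the ordered $H_1$ birth vector $B$. TopoNeSy's lifetime vector is $\mathbf 1-B$.

**Theorem 2 (Counters or permutation orbits).** *Let a group $H$ act primitively on $E$. Every $H$-invariant exact ordinal descriptor is equivalent to the profile of an $H$-invariant counter, or to the orbit map of a subgroup of $\operatorname{Sym}(E)$ containing the permutations induced by $H$.*

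*On $K_n$ with $n\ge22$, the isomorphism-invariant exact ordinal descriptors are, up to equivalence, exactly:*

1. *the profiles of isomorphism-invariant counters;*
2. *the isomorphism class of the weighted graph;*
3. *for even $n$, the sorted weights together with the sign in $\{-1,0,1\}$ of $\prod_{e<e'}(x_e-x_{e'})$, for a fixed enumeration of the edges.*

The theorem also governs attempts to repair a descriptor by adding features. Let $h$ be an isomorphism-invariant function of spanning subgraphs of $K_n$, with values in any set. Let $x_S$ be zero on $S$ and one elsewhere. We say that $F$ *reads* $h$ if $F(x_S)$ determines $h(S)$. The *itinerary* of an edge order is the sequence of values of $h$ on its prefixes, with consecutive repetitions removed.

**Corollary 1 (Itinerary test).** *Let $n\ge22$. If all edge orders have the same itinerary, then the profile of an invariant counter determines the curve $t\mapsto h(\{x\le t\})$. Otherwise, every open ordinal descriptor that reads $h$, invariant or not, distinguishes every two non-isomorphic weightings of $K_n$.*

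Both statements are proved in Appendix B.

### 2.3 JOINT PERSISTENCE WITHOUT THE ORDINAL HYPOTHESIS

The pair $(D,B)$ determines the multiset of all weights. For such descriptors, ordinality is a consequence of openness.

**Proposition 3 (Joint $H_0/H_1$ on any graph).** *An open descriptor that determines the multiset of weights is equivalent to the orbit map of a subgroup of $\operatorname{Sym}(E)$. For a simple graph, it follows that:*

*(a) an open descriptor determining $(D,B)$ identifies two inputs only if they differ by an automorphism of the cycle matroid;*

*(b) $(D,B)$ is open if and only if the graph is a forest or its edges form a single cycle.*

The proof is in Appendix C. On every other simple graph, some input $x$ has attainable targets converging to $(D,B)(x)$ whose preimages stay a fixed distance from $x$. The worst-case ratio of input distance to feature distance is therefore infinite. This includes TopoNeSy's four-edge example.

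## 3 RELATED WORK AND POSITIONING

**Exact verification.** TopoNeSy is the closest work. Its Theorems 1 and 2 and Proposition 11 prove exactness for $B$, $D$ and matroid nullity profiles. Its argument extends directly to any counter, and we claim no novelty for that extension. Its Theorem 3 lifts joint targets that preserve the nominal interleaving, and its Proposition 9 is the example with ratio $7/6$. These are sufficient conditions and a counterexample for one metric. Our main contribution is the converse, over all ordinal descriptors and all feature metrics.

**Inverse persistence.** Leygonie & Tillmann (2022, Lemma 1.5 and Theorem 2.2) use equivariance under reparametrization to show that persistence is a stratified bundle with polyhedral fibers. Our ordinal hypothesis is taken from that equivariance. Ji et al. (2026) generate graphs with prescribed diagrams and show that a partial filtration matching a diagram may admit no completion. Lemma 2 shows that openness excludes obstructions of this kind. Following features through adjacent transpositions is the method of vineyards (Cohen-Steiner et al., 2006). We use it to construct labels for a descriptor that has no homology attached.

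**Submetries.** Maps satisfying (1) are called submetries. Kapovitch & Lytchak (2022) develop their structure theory under curvature bounds, and Sukhorebska (2026) classifies them on the Euclidean plane and the round two-sphere. Lange (2020) identifies submetries of Riemannian orbifolds with discrete fibers as coverings. The first assertion of Proposition 3 is an elementary analogue. Theorem 1 concerns the maximum norm in every dimension, under ordinality.

**Order-theoretic tools.** Continuous nonconstant real functions commuting with increasing bijections are lattice polynomials, that is, hitting times (Ovchinnikov, 1998; Marichal, 2002). Our descriptors come without coordinates, so the hitting times must be constructed. Order polytopes are studied by Stanley (1986). Lemma 2(b) is a back-and-forth property in the sense of model theory. The word manipulation in Lemma 9 follows the exchange arguments for antimatroids and chip-firing (Björner et al., 1991).

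## 4 APPLICATIONS

We apply Corollary 1 for $n\ge22$. Table 1 specializes the conclusions to $K_{64}$, the graph of TopoNeSy's EEG study.

**Adding births to deaths.** The largest cycle rank of a disconnected graph on $n$ vertices is $N=\binom{n-2}{2}$, attained by $K_{n-1}$ with an isolated vertex. Hence $(D,B_{N+1},B_{N+2},\dots)$ is the profile of the counter
$$\operatorname{rank}(S)+\max\{0,\ \text{cycle rank}(S)-N\},$$
and it is exact.

For $1\le j\le N$, let $h$ record whether the graph is connected and whether its cycle rank is at least $j$. Inserting a spanning tree first and inserting $K_{n-1}$ first give different itineraries. So the pair $(D_{n-1},B_j)$ forces a complete invariant. The case $j=1$ is the pair of connectivity and first-cycle times.

**Filling cliques.** Let $h$ be the Betti number of the clique complex in degree $r\ge1$, where $2r+2\le n$. If a spanning star is inserted first, every clique complex along the order is a forest or a cone, so $h$ stays zero. If the graph of the cross-polytope on $2r+2$ vertices is inserted first, $h$ reaches one. The Vietoris–Rips barcode in degree $r$ reads $h$. So do its lifetime vector and its total persistence, since $x_S$ has $h(S)$ bars of length one.

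**Cluster sizes.** The size of the largest component has itineraries beginning $1,2,3$ and $1,2,4$.

Table 1: Descriptors on $K_{64}$. The last three identify $x_S$ for a three-edge path and a three-edge star, so they are not themselves exact.

| Descriptor | Exact | Every exact ordinal refinement separates isomorphism classes |
|---|---|---|
| $D$ alone, or $B$ alone (TopoNeSy) | yes | no |
| $D$ with $B_{1892},\dots,B_{1953}$ | yes | no |
| $(D_{63},B_j)$ for any $j\le1891$ | no | yes |
| Vietoris–Rips barcode in one degree $1\le r\le31$ | no | yes |
| Largest-component curve | no | yes |

## 5 DISCUSSION AND LIMITATIONS

The results concern independently variable edge weights and exactness for all queries. An inexact descriptor can still give sound lower bounds through stability, and it can be tight for a particular query or input. The exact metric is determined by the fibers and may differ from a customary feature metric. The threshold $n\ge22$ comes from a permutation-group bound and is not optimized.

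Non-ordinal descriptors and constrained input domains are not classified here. In particular, we do not know whether Corollary 1 holds for arbitrary non-ordinal refinements. Proposition 3 covers descriptors that retain the multiset of weights.

## APPENDIX ROADMAP

Appendix A constructs the frame and group of an open ordinal descriptor. Appendix B realizes every poset and proves the statements about symmetry. Appendix C treats descriptors that retain all weights.

## A FROM OPENNESS TO A FRAME

Throughout this appendix, $F$ is ordinal and open. We use two consequences of continuity and openness:

- **(O1)** The relation $\sim$ is closed.
- **(O2)** If $x\sim y$ and $x_j\to x$, then there are $y_j\to y$ with $y_j\sim x_j$.

For (O2), take $y_j$ to be a point of the fiber of $x_j$ nearest to $y$. The image of each ball about $y$ eventually contains $F(x_j)$.

### A.1 CHAINS OF SUBLEVEL SETS

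**Lemma 1.** *If $x\sim y$, then $\phi\circ x\sim\phi\circ y$ for every nondecreasing $\phi:[0,1]\to[0,1]$.*

*Proof.* Only finitely many values of $\phi$ matter, so we may take $\phi$ continuous. If $x,y\in(0,1)^E$, then on their values $\phi$ is a limit of increasing homeomorphisms, and (O1) applies.

Such pairs are dense among equivalent pairs. Indeed, move $x$ slightly into the open cube and follow with $y$ by (O2). Then move $y$ into the open cube by an amount so small that the following point $x$ stays inside. A second use of (O1) finishes the proof. □

A *chain* is a sequence $\mathbf A=(A_1\subseteq\dots\subseteq A_\ell)$ of subsets of $E$, with repetitions allowed. For $t_0<\dots<t_\ell$ in $[0,1]$, let $x_{\mathbf A,t}$ assign weight $t_j$ to each edge omitted by exactly $j$ terms. For chains of equal length, write $\mathbf A\sim\mathbf B$ if $x_{\mathbf A,t}\sim x_{\mathbf B,t}$. By Lemma 1, this does not depend on $t$. Every pair of inputs has this form for a common $t$.

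**Lemma 2.** *Let $\mathbf A\sim\mathbf B$.*

*(a) Deleting or repeating the same position in both chains preserves equivalence.*

*(b) (Extension.) If a chain $\mathbf A'$ is obtained by inserting a term into $\mathbf A$, then a term can be inserted at the same position of $\mathbf B$ to give $\mathbf B'\sim\mathbf A'$.*

*Proof.* Deletion merges two consecutive values, which Lemma 1 permits. Repetition adds an unused value.

For (b), suppose that $A$ is inserted after $i$ terms. Choose $t$ with $t_\ell<1$, and let $\epsilon$ be less than a third of its smallest gap. In $x_{\mathbf A,t}$, raise by $\eta$ the edges of weight $t_i$ that lie outside $A$. The result $x'$ represents $\mathbf A'$. For small $\eta<\epsilon$, (O2) gives $y'\sim x'$ within $\epsilon$ of $x_{\mathbf B,t}$.

Choose a nondecreasing $\phi$ that collapses the $\epsilon$-neighborhood of $t_j$ to $t_j$ for $j\ne i$, sends $[t_i-\epsilon,t_i]$ to $t_i$, and sends $(t_i,t_i+\epsilon]$ to $t_i+\eta$. Then $\phi\circ x'=x'$, and $\phi\circ y'$ represents the required $\mathbf B'$. □

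### A.2 A RANK FUNCTION

**Lemma 3.** *There is a counter $\rho$, called rank, with the following properties.*

*(a) Equivalent chains have equal ranks term by term.*

*(b) (Substitution.) Replacing a term of a chain by a subset or superset of the same rank gives an equivalent chain, provided the result is a chain.*

*Proof.* Call a pair $A\subseteq B$ *null* if $(A,B)\sim(C,C)$ for some $C$. For a null pair, extension gives
$$(\mathbf U,A,B,\mathbf V)\sim(\mathbf U',C,C,\mathbf V')$$
whenever the left side is a chain. Deleting either middle position shows that $(\mathbf U,A,\mathbf V)\sim(\mathbf U,B,\mathbf V)$. So substitution holds for null pairs.

If $A\subseteq B\subseteq C$, then $(A,C)$ is null exactly when both $(A,B)$ and $(B,C)$ are null. One direction is extension and the other is substitution.

Now compare the two routes from $S$ to $S+a+b$ by single insertions. Both steps of either route are null exactly when $(S,S+a+b)$ is null. If one route has a null step, substitution makes $(S,S+a+b)$ equivalent to a pair $(C,C+e)$. Extension matches the middle set of the other route with $C$ or $C+e$, so that route also has a null step. The two routes therefore have equally many non-null steps.

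Any two orders of $S$ are connected by adjacent exchanges. We may thus define $\rho(S)$ as the number of non-null steps in any order of $S$. This is a counter, and a nested pair is null exactly when its ranks agree. That proves (b).

Suppose $(A)\sim(B)$. Extension transfers a chain of single insertions from $\varnothing$ to $A$ into a chain ending at $B$ with $\rho(A)$ non-null steps. So $\rho(B)\ge\rho(A)$, and symmetry proves (a). □

### A.3 CONSISTENT LABELS

Put $k=\rho(E)$. If $k=0$, substitution makes $F$ constant, so assume $k\ge1$.

A *flag* is a chain $(A_0,\dots,A_k)$ with $\rho(A_i)=i$. Its *type* is its equivalence class. Every chain with strictly increasing ranks extends to a flag. All flags formed from prefixes of one edge order have the same type by substitution, and we call this the type of the order. Two flags are *$i$-neighbors* if they agree outside position $i$. A flag is its own neighbor.

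**Lemma 4.** *For $0<i<k$, the $i$-neighbors of a flag have at most two types. This set of types depends only on the type of the flag.*

*Proof.* By Lemmas 2 and 3(a), the set of types depends only on the class of the chain with position $i$ deleted. This gives the second assertion. It also lets us shrink $[A_{i-1},A_{i+1}]$, by substitution, to a minimal interval with end ranks $i-1$ and $i+1$.

Every set strictly inside that interval has rank $i$. If the endpoints differ by two edges, there are only two such sets. If they differ by more, those sets are connected through inclusions, and substitution gives a single type. □

Let $s_i$ be the involution on types that exchanges these two types, and fixes a type when there is only one.

A *swap* exchanges consecutive edges $a,b$ of an order, following a prefix $S$. If $\rho(S+a+b)\le\rho(S)+1$, the two orders share a flag and have the same type. Otherwise call it an *$i$-swap*, where $i=\rho(S)+1$. An $i$-swap changes the unique prefix of rank $i$. It acts on the type by $s_i$, because $S+a$ and $S+b$ are the only sets strictly between $S$ and $S+a+b$.

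The *twist* of a swap is the transposition $(i\ \,i{+}1)$ of $\{1,\dots,k\}$ if it is an $i$-swap that changes the type. All other swaps have trivial twist.

**Lemma 5.** *The product of the twists along a closed sequence of swaps is the identity.*

*Proof.* A swap and its reverse have the same twist. By the Coxeter presentation of the symmetric group, it remains to check squares of disjoint swaps and hexagons on three consecutive positions.

Around a square, each of the two swaps acts on types by a fixed involution, either some $s_i$ or the identity. One side therefore joins equal types exactly when the opposite side does. So opposite sides have equal twists. Nontrivial twists on adjacent sides are disjoint transpositions, and the product is trivial.

For a hexagon, let the rank increase from $i-1$ to $i-1+r$ across the three edges.

If $r\le1$, all twists are trivial. If $r=2$, every type change is an application of $s_i$ with twist $(i\ \,i{+}1)$, and a closed walk has an even number of them.

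If $r=3$, the sides act alternately by $s_i$ and $s_{i+1}$. When every side changes the type, the product is $((i\ \,i{+}1)(i{+}1\ \,i{+}2))^3=1$. Otherwise, number the types cyclically as $\theta_1,\dots,\theta_6$ with $\theta_6=\theta_1$. Applying the same involutions in both directions gives $\theta_5=\theta_2$ and $\theta_4=\theta_3$. The twists then have the form $\alpha,\beta,1,\beta,\alpha,1$, whose product is trivial. □

Take an alphabet $Q$ of $k$ letters. Assign to one edge order a word using each letter once, and propagate it along swaps by applying twists to positions. By Lemma 5, every order receives a well-defined word.

Let $g(S)$ be the set of the first $\rho(S)$ letters of the word of any order with prefix $S$. Such orders are connected by swaps that keep this prefix. None of these is a $\rho(S)$-swap, so $g(S)$ is well defined. The map $g:2^E\to2^Q$ is monotone, and $|g(S)|=\rho(S)$. Hence the properties
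$$f_q(S)=[q\in g(S)]\qquad(q\in Q)$$
are monotone properties satisfying (F1).

Apart from the names of the letters, this family was constructed from $\sim$ alone. Every permutation of $E$ preserving $\sim$ therefore permutes its members.

The *word* of a flag has as its $i$th letter the element of $g(A_i)\setminus g(A_{i-1})$.

**Lemma 6.** *Two $i$-neighbors have the same type if and only if they have the same word.*

*Proof.* For $i=0$ or $i=k$, the words agree. The types agree too, by substituting $\varnothing$ or $E$.

For $0<i<k$, choose orders containing the two flags as prefixes, and join them by swaps that keep all terms outside position $i$. Only $i$-swaps can change the type along this path. Each change applies $s_i$ to the type and exchanges letters $i$ and $i+1$. Both conditions thus say that the number of changes is even. □

### A.4 WORDS DETERMINE TYPES

For flags and $\gamma\in\operatorname{Sym}(Q)$, write $\mathbf A\sim_\gamma\mathbf B$ if $\mathbf A\sim\mathbf B$ and $g(B_i)=\gamma g(A_i)$ for all $i$. Each pair of equivalent flags determines one such $\gamma$.

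**Lemma 7 (Transport).** *If $\mathbf A\sim_\gamma\mathbf B$ and $\mathbf A'$ is any flag, then $\mathbf A'\sim_\gamma\mathbf B'$ for a flag $\mathbf B'$ with $B'_i=B_i$ whenever $A'_i=A_i$.*

*Proof.* Suppose first that $\mathbf A'$ is an $i$-neighbor of $\mathbf A$. Deletion and extension give an $i$-neighbor $\mathbf B'$ of $\mathbf B$ with $\mathbf B'\sim\mathbf A'$. The type changes on both sides or on neither. By Lemma 6, either both words are unchanged or both have letters $i$ and $i+1$ exchanged. So $\gamma$ is preserved.

In general, choose orders containing $\mathbf A$ and $\mathbf A'$, and join them by swaps that keep their common terms. Two flags of one order are connected by replacing terms one at a time. Two orders differing by one of these swaps have neighboring flags containing the common terms. Thus $\mathbf A$ is joined to $\mathbf A'$ by neighbor moves that avoid the common positions. Apply the first case repeatedly. □

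Let $\Gamma$ be the set of all $\gamma$ that occur. It contains the identity and is closed under inverses. By transport, it is closed under composition.

A *segment* is an initial part $(A_0,\dots,A_i)$ of a flag. It has a word of length $i$.

**Lemma 8.** *Flags with the same word have the same type. If a segment has word $u$ and some flag has word $uv$, then that segment extends to a flag with word $uv$.*

*Proof.* For segments of equal length, write $\mathbf U\approx\mathbf V$ if they extend to flags $\mathbf A\sim_{\mathrm{id}}\mathbf B$. By transport, the extension of either segment can then be prescribed arbitrarily. In particular, $\approx$ is an equivalence relation. Both assertions follow once we show that segments with equal words are related by $\approx$.

We use the following observation.

$(\dagger)$ If two segments have equal words, differ only in their last terms $U_i,V_i$, and satisfy $\rho(U_i\cup V_i)\le i+1$, then they are related by $\approx$.

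Indeed, such segments extend to $i$-neighbors with equal words, and Lemma 6 applies.

We now induct on length. By $(\dagger)$, every segment $(U_0)$ is related to $(\varnothing)$. Let $\mathbf U,\mathbf V$ end at rank $i+1$ and have equal words. Choose $S\supseteq U_i$ inclusion-maximal of rank $i$, and put $\mathbf W=(U_0,\dots,U_{i-1},S)$. By induction, $\mathbf W$ is related to the truncations of both $\mathbf U$ and $\mathbf V$. Hence $\mathbf U\approx(\mathbf W,U')$ and $\mathbf V\approx(\mathbf W,V')$ for some $U',V'$.

Pick $a\in U'\setminus S$ and $b\in V'\setminus S$. By maximality, $S+a$ and $S+b$ have rank $i+1$, while $\rho(S+a+b)\le i+2$. Three uses of $(\dagger)$ give
$$(\mathbf W,U')\approx(\mathbf W,S+a)\approx(\mathbf W,S+b)\approx(\mathbf W,V').\qquad\square$$

### A.5 THE LATTICE OF LABEL SETS

Let $\mathcal L=g(2^E)$. Its members are the letter sets of prefixes of flag words, which we call *prefix sets*.

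**Lemma 9.**

*(a) For any flags $\mathbf A,\mathbf B$, some flag has the word of $\mathbf B$ and has the term $A_i$ at every position where $g(A_i)=g(B_i)$.*

*(b) The family $\mathcal L$ is closed under union and intersection.*

*(c) If $A\subseteq C$, $I\in\mathcal L$ and $g(A)\subseteq I\subseteq g(C)$, then $I=g(S)$ for some $S$ with $A\subseteq S\subseteq C$.*

*Proof.* **Exchange.** Suppose that $up$ and $uq$ are prefixes of flag words, where $p\ne q$ are letters. Choose a segment $\mathbf W$ with word $u$ whose last term $S$ is inclusion-maximal for its rank. By Lemma 8 and maximality, there are edges $a,b$ with $g(S+a)=g(S)+p$ and $g(S+b)=g(S)+q$. Counting ranks gives $g(S+a+b)=g(S)+p+q$. So $upq$ and $uqp$ are prefixes.

If $uqpv$ is a flag word, Lemma 8 extends $(\mathbf W,S+b,S+a+b)$ to a flag with that word. Replacing $S+b$ by $S+a$ gives a neighbor with word $upqv$. By Lemmas 8 and 7, every flag with word $uqpv$ has such a neighbor.

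**Sorting.** Suppose that $up$ is a prefix and that a flag has word $uv_1pv_2$. By induction and exchange, $uv'p$ is a prefix for every initial part $v'$ of $v_1$. Hence $p$ can be moved left until it follows $u$, with each adjacent transposition realized by a neighbor move.

Starting from $\mathbf A$, move the first letter of the word of $\mathbf B$ to the front, then its second letter to the second place, and so on. If the two words have the same set of first $i$ letters, no transposition crosses that boundary, so term $i$ never changes. This proves (a).

Now stop the procedure after placing the letters of a prefix set $J$ of the word of $\mathbf B$. The current word lists $J$ first and the remaining letters in their original order. It therefore has $I\cup J$ as a prefix set for every prefix set $I$ of the original word. So $\mathcal L$ is closed under union. Replacing $F$ by $x\mapsto F(\mathbf 1-x)$ complements sets and reverses orders and words. The same argument then gives closure under intersection, proving (b).

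For (c), we may assume $g(A)\ne g(C)$. Start with a word having prefix set $g(C)$. Move $I$ to the front, and then move $g(A)$ to the front. The resulting flag word has all three prefix sets. Apply (a) to a flag through $A$ and $C$ and a flag with this word. □

### A.6 INCOMPARABLE PROPERTIES HAVE DISJOINT SUPPORTS

**Lemma 10.** *The family $(f_q)$ satisfies (F2).*

*Proof.* Let $f_p$ and $f_q$ be incomparable. We first note:

$(*)$ If both fail at $A$ and both hold at $C\supseteq A$, then $[A,C]$ contains a set where only $f_p$ holds and a set where only $f_q$ holds.

To see this, take $J\in\mathcal L$ containing the desired one of $p,q$ but not the other. Apply Lemma 9(c) to $(J\cup g(A))\cap g(C)$.

Suppose that an edge $e$ is pivotal for $f_p$ at $S$ and for $f_q$ at $T$. Choose $S,T$ with $|S\triangle T|$ minimal. Put $A=S\cap T$ and $C=(S\cup T)+e$. Both properties fail at $A$ and hold at $C$.

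For $a\in S\setminus T$, minimality says that $e$ is not pivotal for $f_p$ at $S\setminus\{a\}$. So $f_p$ fails at $(S\setminus\{a\})+e$. Therefore $S+e$ is the only set in $[A,S+e]$ where $f_p$ holds.

For $b\in T\setminus S$, the edge $e$ is not pivotal for $f_p$ at $S+b$. So $f_p$ holds at $S+b$. Therefore $S$ is the only set in $[S,C]$ where $f_p$ fails.

If $f_q$ holds at $S+e$, then $(*)$ fails on $[A,S+e]$. If it does not, then $f_q$ also fails at $S$, and $(*)$ fails on $[S,C]$. Both cases are contradictory. □

### A.7 IDENTIFICATION OF THE FIBERS

*Completion of the proof of Theorem 1.* The family $(f_q)$ is a frame. By transport, $\Gamma$ preserves $\mathcal L$. Since $p\le q$ means that every member of $\mathcal L$ containing $q$ contains $p$, we have $\Gamma\le\operatorname{Aut}(Q)$.

We have $\tau_q(x_{\mathbf A,t})=t_j$, where $j$ counts the terms of $g(\mathbf A)$ that omit $q$. It therefore suffices to prove, for chains of equal length,
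$$\mathbf A\sim\mathbf B\iff g(\mathbf B)=\gamma g(\mathbf A)\text{ for some }\gamma\in\Gamma.$$

Suppose $\mathbf A\sim\mathbf B$. Insert terms into $\mathbf A$ until all ranks occur, and match them in $\mathbf B$ by extension. Keeping one position of each rank gives equivalent flags, and hence some $\gamma\in\Gamma$. Nested sets of equal rank have equal images under $g$, so this $\gamma$ works at every original position.

Conversely, suppose $g(\mathbf B)=\gamma g(\mathbf A)$ with $\gamma\in\Gamma$. The ranks agree term by term. By substitution and Lemma 2(a), we may assume that they are strictly increasing. Extend the chains to flags $\widehat{\mathbf A}$ and $\widehat{\mathbf B}$. Transport gives a flag $\mathbf C$ with $\widehat{\mathbf A}\sim_\gamma\mathbf C$.

The label sets of $\mathbf C$ and $\widehat{\mathbf B}$ agree at the ranks occurring in $\mathbf B$. By Lemma 9(a), some flag containing $\mathbf B$ has the word of $\mathbf C$. By Lemma 8, it is equivalent to $\mathbf C$, and hence to $\widehat{\mathbf A}$. Deleting the added positions gives $\mathbf A\sim\mathbf B$.

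This proves (a)⇒(c). Proposition 1 gives (c)⇒(b), and (b)⇒(a) was noted after Definition 1. The final assertion of the theorem was established in Section A.3. □

## B REALIZATION AND SYMMETRY

### B.1 EVERY POSET OCCURS

*Proof of Proposition 2.* For each maximal totally ordered subset $C$ of $Q$, take a separate block of $|C|$ edges. If $q$ is the $j$th element of $C$, let $u_{C,q}(x)$ be the $j$th smallest weight in that block. Put
$$\tau_q=\max_\alpha\min_\beta u_{\alpha\cup\beta,q},$$
where $\alpha$ and $\beta$ range over the maximal totally ordered subsets of $\{p\le q\}$ and $\{p\ge q\}$, respectively. This function is built from coordinates by maxima and minima, so it is a hitting time.

For distinct weights, all the $u_{C,q}$ are distinct. Hence so are the $\tau_q$, which gives (F1). Incomparable elements use disjoint blocks, so their properties have disjoint supports and are incomparable.

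Suppose $q$ covers $p$. For each choice of $\alpha$ for $p$,
$$\min_\beta u_{\alpha\cup\beta,p}\le\min_{\beta'}u_{\alpha\cup\beta',q}\le\tau_q,$$
where $\beta'$ ranges over the choices of $\beta$ for $q$. So $\tau_p\le\tau_q$. The family is therefore a frame with poset $Q$. □

### B.2 PRIMITIVE GROUPS AND COMPLETE GRAPHS

We use two classical results.

- For $n\ge5$, every automorphism of the line graph of $K_n$ is induced by a vertex permutation (Whitney, 1932).
- In a 2-transitive group of degree $m>216$ that does not contain the alternating group, every nonidentity element moves at least $m/4$ points. This is Bochert's bound (Dixon & Mortimer, 1996, Theorem 5.4A).

*Proof of Theorem 2.* Take the frame supplied by Theorem 1. The group $H$ permutes its members and preserves their order.

Suppose $H$ fixes every member. Each support is then nonempty and invariant, hence equal to $E$. By (F2), $Q$ is totally ordered, so $\Gamma$ is trivial. Thus $F$ is equivalent to the profile of the invariant counter $\sum_q f_q$.

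Otherwise, some $H$-orbit in $Q$ has more than one element. Distinct elements of an orbit in a finite poset are incomparable. Their supports are therefore disjoint, and by transitivity they form an $H$-invariant partition of $E$. Primitivity makes them singletons, so every coordinate $x_e$ is one of the hitting times. Since (F1) gives $|Q|\le|E|$, there are no others. Thus $F$ is equivalent to the orbit map of $\Gamma\le\operatorname{Sym}(E)$. Invariance at an input with distinct weights shows that $\Gamma$ contains the permutations induced by $H$.

Now let $H=S_n$ act on the $m=\binom n2$ edges of $K_n$, with $n\ge22$. Its orbits on ordered pairs of distinct edges are the adjacent pairs and the disjoint pairs. Both relations are connected, so the action is primitive.

If $\Gamma$ preserves these two orbits, then $\Gamma=S_n$ by Whitney's theorem, which is case 2. Otherwise $\Gamma$ is 2-transitive. A vertex transposition moves $2(n-2)<m/4$ edges, and $m\ge231$. By Bochert's bound, $\Gamma$ is $\operatorname{Sym}(E)$ or $\operatorname{Alt}(E)$.

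The first gives the sorted weights, which form the profile of the counter $|S|$. The second gives the descriptor in case 3. A vertex transposition acts as $n-2$ edge transpositions, so $\operatorname{Alt}(E)$ contains $S_n$ exactly when $n$ is even.

All three listed kinds are invariant and have the form in Theorem 1(c), so they are ordinal and exact. □

### B.3 THE ITINERARY TEST

*Proof of Corollary 1.* Suppose every order has itinerary $(v_0,\dots,v_k)$. Let $\rho(S)$ count the changes of $h$ along an order of $S$. This is independent of the order, because appending a fixed order of $E\setminus S$ always gives $k$ changes in total. So $\rho$ is an invariant counter and $h(S)=v_{\rho(S)}$. Its profile determines the curve.

Now suppose that two itineraries differ, and let $F$ be an open ordinal descriptor that reads $h$. By Theorem 1, $F$ is exact. Let $\equiv$ be the equivalence relation generated by $\sim$ and vertex relabelings. Both generating relations have the following properties, which pass to finite compositions and hence to $\equiv$:

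1. The relation is preserved by all nondecreasing maps of $[0,1]$.
2. If $x$ is related to $y$, then every $x'$ is related to some $y'$ with $\|y-y'\|\le\|x-x'\|$.

By property 1, along with a pair $(x,y)$, the relation $\equiv$ contains every pair satisfying all the weak inequalities that hold among the $2|E|$ coordinates of $(x,y)$. It is thus a finite union of closed sets, and its classes are compact. By property 2, the distance from a point to a class depends only on the class of the point. These distances form a metric satisfying (1). The quotient by $\equiv$ is therefore exact, ordinal and invariant.

This quotient still reads $h$. Indeed, thresholding at $1/2$ turns any sequence of generating steps from $x_S$ to $x_T$ into one through zero-one inputs, and each such step preserves $h$.

Apply Theorem 2 to the quotient. In case 1, $h(S)$ is a function of a counter $\rho(S)$. In case 3, it is a function of $|S|$, because the sign vanishes at every $x_S$. Either way all itineraries agree, a contradiction. So case 2 holds, and $F(x)=F(y)$ implies that $x$ and $y$ are isomorphic. □

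## C DESCRIPTORS THAT RETAIN ALL WEIGHTS

*Proof of Proposition 3.* Properties (O1) and (O2) do not use ordinality. A *chamber* is the set of inputs with distinct weights in a fixed edge order. Let
$$\Gamma=\{\pi\in\operatorname{Sym}(E):\pi x\sim x\text{ for all }x\}.$$

Suppose $x\sim\pi x$ at one point of a chamber $K$. We show that $\pi\in\Gamma$. The set of such points is closed in $K$ by (O1). It is also open in $K$. Indeed, if $x_j\to x$, then (O2) gives equivalent points near $\pi x$, and the only rearrangement of $x_j$ near $\pi x$ is $\pi x_j$. Since $K$ is connected, the relation holds on $K$ and on its closure.

Let $w$ be a point of that closure with exactly one tie, $w_a=w_b$. Put $s=(a\ b)$, and take $x_j\to w$ in $K$. Apply (O2) to $w\sim\pi w$ in both directions. For large $j$ this gives
$$\big(sx_j\sim\pi sx_j\ \text{ or }\ sx_j\sim\pi x_j\big)\quad\text{and}\quad\big(\pi sx_j\sim sx_j\ \text{ or }\ \pi sx_j\sim x_j\big).$$
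Because $x_j\sim\pi x_j$, every combination yields $sx_j\sim\pi sx_j$. The relation thus spreads to adjacent chambers, and then to all of $X$. So $\pi\in\Gamma$.

For arbitrary $x\sim y$, choose inputs $x_j\to x$ with distinct weights. The points supplied by (O2) have the form $\pi_jx_j$ with $\pi_j\in\Gamma$. A constant subsequence of $(\pi_j)$ gives $y\in\Gamma x$. This proves the first assertion.

For (a), the number of zeros in $D(x_S)$ is the matroid rank of $S$. Every element of $\Gamma$ therefore preserves that rank function.

For (b), if the graph is a forest or its edges form one cycle, then $(D,B)$ is the sorted weight vector, which is exact. Conversely, suppose $(D,B)$ is open and the graph has a cycle $C$. Fix a set of distinct weights. All inputs that place the smallest of them on a maximal forest have the same $(D,B)$.

For a maximal forest $T$, the group $\Gamma$ therefore contains $\operatorname{Sym}(T)\times\operatorname{Sym}(E\setminus T)$. It also contains a transposition exchanging an edge of $T$ with an edge outside $T$ to produce another maximal forest. Hence $\Gamma=\operatorname{Sym}(E)$.

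If $C\ne E$, then by (a), replacing one edge of $C$ by an edge outside $C$ gives another cycle. Two different edges would then close the same path, which is impossible in a simple graph. So $C=E$. □
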